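# Sharp Bounds on the Local Minima of the Lovász Theta SDP under Low-rank Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how inaccurate a local minimum can be when the Lovász theta SDP of an unweighted graph with at most $m$ edges is factored as $X=RR^T$ with $r$ columns. For $\sqrt m\le r\le m/2$, the worst relative gap has order $m^2/r^3$, and it equals $(\frac12+o(1))m^2/r^3$ away from the two ends of this range. The rank at which all local minima become accurate thus has order $m^{2/3}$, rather than the customary $\sqrt{2m}$. We also show that gaps of this order occur from a Gaussian starting point with high probability, provided that $r$ is at most a small multiple of $m$. This second result concerns the augmented Lagrangian method with a sufficiently large initial penalty and with each subproblem treated by gradient flow for a fixed time.

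**Keywords:** semidefinite programming, low-rank factorization, Lovász theta number, local minima, augmented Lagrangian.

## 1 Introduction

Low-rank factorization is now a standard way to solve large semidefinite programs (SDPs). When Burer and Monteiro [5] introduced it, their first test problem was the Lovász theta number [11] of a graph $G=(V,E)$ with $n$ vertices and $m$ edges,
$$\vartheta=\max\{(ee^T)\bullet X:\ \operatorname{trace}(X)=1,\ X_{ij}=0\ \ \forall\, ij\in E,\ X\succeq0\}.\tag{1}$$
Substituting $X=RR^T$, where $R\in\Re^{n\times r}$ has rows $v_1,\dots,v_n$, gives
$$(N_r)\qquad\min\Big\{-\lambda(R):\ \sum_i\|v_i\|^2=1,\ v_i^Tv_j=0\ \ \forall\, ij\in E\Big\},\qquad\lambda(R)=\Big\|\sum_iv_i\Big\|^2.$$
We call $\lambda(R)$ the *value* of $R$. By the theorem of Barvinok [2] and Pataki [14], the best value is $\vartheta$ once $r$ reaches $\bar r=\max\{r:r(r+1)/2\le m+1\}\approx\sqrt{2m}$. The experiments in [5] use $r=\bar r$ and make no test of dual feasibility. They converge well at that rank and poorly at much smaller ones.

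Later work has explained much of this success. Slightly above $\bar r$, a nonoptimal local minimum must lie in a face on which the objective is constant [6]. Under a smoothness assumption, there is no such minimum for almost every cost matrix [4], and this rank threshold is essentially tight [15]. Specially designed data can produce spurious points at much larger ranks, as shown in [3, 8] for penalty formulations and by O'Carroll, Srinivas and Vijayaraghavan [13] for weighted maxcut. These results do not settle the case of (1), whose cost matrix is fixed and can be neither perturbed nor designed.

The work closest to ours is that of Liu, Ma and Zhang [10], who extend the approximation guarantee of Mei et al. [12] to a class of SDPs containing (1). At second-order KKT points, they bound $1-\lambda/\vartheta$ by $(\bar d-1)/(r-1)$, where $\bar d$ is a weighted average of the dimensions spanned by closed neighborhoods. They also show that the dependence on $r$ is sharp within their broader class. We ask three further questions:

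**Q1** How inaccurate can a local minimum of $(N_{\bar r})$ be for an unweighted graph?

**Q2** Which rank should replace $\bar r$ if all local minima are to be accurate?

**Q3** Can an augmented Lagrangian method reach the inaccurate minima from a random start?

For Q1, we give graphs having a regular local minimum of value $2$ at rank $\bar r$, although $\vartheta=n/5+2$.

For Q2, let $\operatorname{gap}(m,r)$ be the supremum of $(\vartheta-\lambda(R))/\lambda(R)$ over all graphs with at most $m$ edges and all local minima $R$ of $(N_r)$. We prove that
$$\operatorname{gap}(m,r)=\Big(\frac12+o(1)\Big)\frac{m^2}{r^3}\qquad\text{when }r/\sqrt m\to\infty\text{ and }r/m\to0.$$
For a fixed tolerance $\varepsilon$, the critical rank is therefore asymptotic to $(m^2/2\varepsilon)^{1/3}$. The upper bound uses test directions of the kind found in [10], but it needs no constraint qualification.

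For Q3, we keep the update rule of [5], take a large initial penalty, and treat each subproblem by gradient flow for a fixed time. On suitable graphs, a Gaussian start then leads with high probability to a gap of the worst possible order. At rank $\bar r$, the method returns a bounded value while $\vartheta$ is linear in $n$.

Section 2 constructs the graphs and answers Q1 and Q2. Section 3 answers Q3, and Section 4 discusses the scope of the results.

### 1.1 Notation and terminology

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $A\bullet B$ for $\operatorname{trace}(A^TB)$, and $e$ for a vector of ones. The degree of vertex $i$ is $d_i$, and $\alpha$ is the stability number. The constraints of $(N_r)$ are written $h(R)=0$, where $h$ has components $\|R\|_F^2-1$ and $2v_i^Tv_j$ for $ij\in E$. A feasible point is *regular* if the gradients of these components are linearly independent. A dot denotes a time derivative, and differential inequalities are understood to hold almost everywhere.

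## 2 The Local Minima

In this section, we first construct inaccurate local minima and then prove that no graph has substantially worse ones.

### 2.1 Hub graphs

Take $k$ disjoint cliques of size $t\ge2$, mark one vertex in each, and let $N$ be a set of unmarked vertices. Add $q$ further vertices, called *hubs*, each having neighborhood exactly $N$. The marked vertices and the hubs form a stable set, and the graph is covered by $k+q$ cliques. Hence, by [11],
$$\alpha=\vartheta=k+q,\qquad m=kt(t-1)/2+q|N|.\tag{2}$$
In particular, (1) has an optimal solution of rank one.

For $r\ge t$, let $\mathcal F$ be the manifold of feasible points whose hub rows are zero and whose other rows are nonzero. Let $s_j$ be the sum of the rows in clique $j$, and let $\bar s$ be the mean of the $s_j$. On $\mathcal F$ we have $\sum_j\|s_j\|^2=1$, so
$$\lambda=k-k\sum_j\|s_j-\bar s\|^2.\tag{3}$$
Define
$$\mathcal M=\{R\in\mathcal F:\text{the rows indexed by }N\text{ span }\Re^r\},\qquad\mathcal Z=\{R\in\mathcal F:s_1=\dots=s_k\}.$$

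**Proposition 2.1** *The set $\mathcal M$ is open in the feasible set of $(N_r)$, and its tangent space at each point $R$ is $\ker h'(R)$. Every point of $\mathcal Z\cap\mathcal M$ is a local minimum of value $k$. If $|N|=r$, then all points of $\mathcal M$ are regular.*

**Proof.** Near a point of $\mathcal M$, the rows indexed by $N$ still span $\Re^r$, so feasibility forces the hub rows to vanish. The linearized hub constraints likewise force the hub rows of a direction to vanish. The remaining constraints have independent gradients, because the rows of each clique are orthogonal and nonzero. This proves the first claim, and (3) gives the second.

If $|N|=r$, the rows indexed by $N$ are independent. In a vanishing combination of constraint gradients, the hub rows then show that every hub edge has coefficient zero. The other coefficients vanish by the independence just noted. ■

**Proposition 2.2** *If $2\le t\le r\le k(t-1)$, then $N$ can be chosen with $|N|=r$ so that $(N_r)$ has a regular local minimum of value $k$.*

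**Proof.** Fix a unit vector $z$ and an orthonormal basis of $z^\perp$. Run through this basis cyclically, giving $t-1$ consecutive vectors to each clique, and let $T_j$ be the span of those given to clique $j$. Since $t-1\le r-1<k(t-1)$, the spaces $T_j$ have dimension $t-1$ and together span $z^\perp$. Moreover, some basis vector $w$ lies in two of them, say $T_j$ and $T_{j'}$.

As the rows of clique $j$, take an orthonormal basis of $T_j\oplus\Re z$ with sum $\sqrt t\,z$. Its unmarked rows span a space $\{x+\beta_j(x)z:x\in T_j\}$, where $\beta_j$ is a nonzero linear functional. By orthogonal transformations of $T_j$ and $T_{j'}$, we can arrange that $\beta_j(w)>0>\beta_{j'}(w)$. The span of all unmarked rows then contains $z$, and hence equals $\Re^r$.

Choose $N$ to index a basis among these rows, set the hub rows to zero, and divide by $\sqrt{kt}$. The resulting point lies in $\mathcal Z\cap\mathcal M$. ■

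To answer Q1, take $k=2$, $t=2q$ and $r=4q-2$. Then $n=5q$ and $m=r(r+2)/2$, so that $r=\bar r$. The local minimum has value $2$, whereas $\vartheta=n/5+2$.

### 2.2 Bounds valid for all local minima

A local minimum of $(N_r)$ need not be regular. We obtain approximate multipliers by a penalty argument with a quartic proximal term, a standard device for sequential optimality conditions (see [1]).

**Proposition 2.3** *Let $R^*$ be a local minimum of $(N_r)$ with value $\lambda$. Then $\lambda\ge1$. Moreover, as $\sigma\to\infty$, there are matrices $R_\sigma\in\Re^{n\times r}$ and*
$$S_\sigma=\lambda I-ee^T+Y_\sigma+o(1),$$
*with $S_\sigma$ symmetric and $Y_\sigma$ supported on $E$, such that:*

*(a) $S_\sigma R_\sigma=0$, and $S_\sigma\succeq0$ if $\operatorname{rank}(R_\sigma)<r$;*

*(b) $S_\sigma\bullet DD^T\ge-o(1)\|D\|_F^2$ for all $D$ such that $R_\sigma D^T+DR_\sigma^T$ vanishes on $E$.*

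**Proof.** Put $Q(R)=(\lambda I-ee^T)\bullet RR^T$ and $X^*=R^*(R^*)^T$. The set $\{R:RR^T=X^*\}$ is the orbit of $R^*$ under the orthogonal group. By homogeneity, it has a compact neighborhood $\mathcal U$ on which $Q\ge0$ whenever the edge constraints hold. Multiplying a nonzero row $v_i$ of $R^*$ by $1+s$ makes $Q$ a quadratic in $s$ with a local minimum at $0$ and leading coefficient $(\lambda-1)\|v_i\|^2$. Thus $\lambda\ge1$.

Let $R_\sigma$ minimize $\Phi_\sigma(RR^T)$ over $\mathcal U$, where
$$\Phi_\sigma(X)=(\lambda I-ee^T)\bullet X+\sigma\sum_{ij\in E}X_{ij}^2+\|X-X^*\|_F^4.$$
The minimum is at most zero. Every accumulation point $R$ therefore satisfies the edge constraints and $Q(R)+\|RR^T-X^*\|_F^4\le0$. Hence $R_\sigma R_\sigma^T\to X^*$, and $R_\sigma$ is eventually interior to $\mathcal U$.

With $S_\sigma=\nabla\Phi_\sigma(R_\sigma R_\sigma^T)$, the unconstrained optimality conditions are
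$$S_\sigma R_\sigma=0,\qquad 2S_\sigma\bullet DD^T+\Phi_\sigma''[W,W]\ge0,\quad W=R_\sigma D^T+DR_\sigma^T.$$
The first two derivatives of the quartic term tend to zero, which gives the form of $S_\sigma$ and (b). If $R_\sigma a=0$ with $a\ne0$, the directions $D=xa^T$ have $W=0$, which completes (a). ■

**Proposition 2.4** *If $r>n-\alpha$, then every local minimum of $(N_r)$ has value $\vartheta$.*

**Proof.** For large $\sigma$, the matrix $S_\sigma$ is positive definite on the vectors of sum zero supported on a maximum stable set. It therefore has at least $\alpha-1$ positive eigenvalues. If $R_\sigma$ has rank $r$, then $S_\sigma$ also has at least $n-\alpha+1$ zero eigenvalues. Together with (a), this shows that $S_\sigma\succeq0$ in all cases. Taking the inner product with an optimal solution of (1) gives $\lambda-\vartheta+o(1)\ge0$. ■

Proposition 2.2 with $r=k(t-1)=n-\alpha$ shows that this condition is sharp. In particular, $t=2$ and $q=1$ give trees with a nonoptimal local minimum at rank $m/2$.

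Call $x\in\Re^n$ *admissible* if there are a unit vector $z$ and vectors $u_i$, in any dimension, such that $x_i=z^Tu_i=\|u_i\|^2$ and $u_i^Tu_j=0$ for $ij\in E$. Expanding $\|z-u_i\|^2$ and $\|z-u_i-u_j\|^2$ gives
$$0\le x_i\le1,\qquad x_i+x_j\le1\quad(ij\in E).\tag{4}$$
Incidence vectors of stable sets are admissible.

There is also an admissible $x$ with $\sum_ix_i=\vartheta$. Indeed, if $w_i$ are Gram vectors of an optimal solution of (1), stationarity under the scaling of one vector gives $w_i^T\sum_jw_j=\vartheta\|w_i\|^2$. We may then take $u_i=\sqrt\vartheta\,w_i$ and $z=\sum_jw_j/\sqrt\vartheta$.

The next proof applies a version of the projected directions of [10] to the approximate multipliers of Proposition 2.3.

**Proposition 2.5** *For every local minimum of value $\lambda$ and every admissible $x$,*
$$\lambda\ge\sum_ix_i\max\{0,\,1-d_i/r\}.\tag{5}$$
*In particular, $\vartheta-\lambda\le m/r$.*

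**Proof.** Let $P_i$ be the projector onto the orthogonal complement of the rows of $R_\sigma$ indexed by the neighbors of $i$. Then $\operatorname{trace}(P_i)\ge\max\{0,r-d_i\}$. For each pair of coordinates $(a,b)$, the matrix $D$ with rows $(u_i)_aP_ie_b$ satisfies the condition in Proposition 2.3(b).

The sum $Z$ of the corresponding matrices $DD^T$ has entries $Z_{ij}=(u_i^Tu_j)\operatorname{trace}(P_iP_j)$. It vanishes on $E$ and has trace $\pi=\sum_ix_i\operatorname{trace}(P_i)$. The Cauchy–Schwarz inequality, applied with $I\otimes z$, gives
$$e^TZe=\Big\|\sum_iP_i\otimes u_i\Big\|_F^2\ge\pi^2/r.$$
Summing the inequalities (b), we obtain $(\lambda+o(1))\pi\ge\pi^2/r$, and (5) follows. For the last claim, choose $x$ with sum $\vartheta$ and note that $\sum_ix_id_i\le m$ by (4). ■

### 2.3 The worst-case gap

We can now answer Q2.

**Theorem 2.6** *If $1\le\sqrt m\le r\le m/2$, then*
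$$\frac{m^2}{64\,r^3}\le\operatorname{gap}(m,r)\le\frac{18\,m^2}{r^3}.$$
*If $r/\sqrt m\to\infty$ and $r/m\to0$, then $\operatorname{gap}(m,r)=(\frac12+o(1))m^2/r^3$. Both lower bounds hold for regular local minima on graphs with $\alpha=\vartheta$.*

**Proof.** Put $D=m/r$, so that $2\le D\le r$ and $m^2/r^3=D^2/r$. The minima of Proposition 2.2 have relative gap $q/k$.

If $D<8$, take $t=2$, $k=r$ and $q=1$. This uses $2r\le m$ edges and has gap $1/r\ge D^2/(64r)$.

If $D\ge8$, take $t=q=\lfloor D/2\rfloor$ and $k=\lceil r/(t-1)\rceil$. Then $k(t-1)\le2r$, so at most $2rt\le m$ edges are used, and
$$q/k\ge t(t-1)/(2r)\ge3D^2/(64r).$$

In the asymptotic regime, take $t=\lfloor D\rfloor$ and $k=\lceil r/(t-1)\rceil\sim r/D$. The cliques use $(\frac12+o(1))m$ edges, which leaves room for $q\sim D/2$ hubs. Thus $q/k\sim D^2/(2r)$.

For the upper bounds, consider a local minimum with $\lambda<\vartheta$. Proposition 2.4 gives $n>r$. We use Turán's bound: a graph with $n_0$ vertices and $m_0$ edges has a stable set of size at least $n_0^2/(2m_0+n_0)$.

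We claim that $\lambda\ge r^2/(18m)$. If $r^2\le18m$, this follows from $\lambda\ge1$. Otherwise, at most $4m/r\le r/2$ vertices have degree above $r/2$. The others contain a stable set of size at least $(r^2/4)/(2m+r/2)\ge r^2/(9m)$, and (5) proves the claim. Since $\vartheta-\lambda\le m/r$, the uniform upper bound follows.

For the asymptotic bound, put $\Delta=D\min\{D,r/D\}^{1/2}$. Then $\Delta/D\to\infty$, $\Delta/D^2\to0$ and $\Delta/r\to0$. Call a vertex *light* if its degree is at most $\Delta$. All but $2m/\Delta=o(r)$ vertices are light. Let $m_0$ count the edges between light vertices, and let $m_1$ count the other edges. Turán's bound and (5) give
$$\lambda\ge(1-o(1))\,r^2/(2m_0+r).$$
Now take an admissible $x$ with sum $\vartheta$. By (5), its light coordinates sum to at most $\lambda/(1-\Delta/r)$. By (4), the other vertices contribute at most $m_1$ to $\sum_ix_id_i$. Using (5) once more,
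$$\frac{\vartheta-\lambda}\lambda\le\frac{\sum_ix_id_i}{r\lambda}\le\frac\Delta{r-\Delta}+(1+o(1))\frac{m_1(2m_0+r)}{r^3}.$$
The first term is $o(D^2/r)$, and $m_1(2m_0+r)\le(2m+r)^2/8=(\frac12+o(1))m^2$. ■

## 3 The Optimization Method from a Random Start

In this section, we show that the minima of Section 2.1 can attract nearly all Gaussian starting points.

### 3.1 The algorithm and its limit

Let $f=-\lambda$ and
$$\mathcal L(R,y,\sigma)=f(R)-y^Th(R)+\frac\sigma2\|h(R)\|^2.$$
The algorithm has parameters $T>0$, $\gamma>1$ and $\eta\in(0,1)$. It starts from $R^0$, $y^0$, $\sigma_0>0$ and a threshold $\zeta>0$. Each *stage* proceeds as follows:

(i) follow $\dot R=-\nabla_R\mathcal L(R,y,\sigma)$ from the current point for time $T$;

(ii) if $\|h(R)\|^2<\eta\zeta$, replace $y$ by $y-\sigma h(R)$ and $\zeta$ by $\|h(R)\|^2$;

(iii) otherwise, replace $\sigma$ by $\gamma\sigma$.

Steps (ii) and (iii) are the rule of [5, Section 3.1]. Step (i) is our model of an inexact first-order inner solver.

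**Theorem 3.1** *There is an absolute integer $K\ge3$ with the following property. Consider a hub graph in which $N$ contains all unmarked clique vertices, and suppose that*
$$K\le t\le r/K^2,\qquad Kr\le kt\le2Kr,\qquad1\le q\le r.\tag{6}$$
*Let $R^0$ have independent centered Gaussian entries of variance $1/(nr)$. With probability at least $1-10r\exp(-r/(2K^2))$, the following holds for every choice of $T,\gamma,\eta,\zeta,y^0$ and all sufficiently large $\sigma_0$. The iterates converge to a local minimum of $(N_r)$ of value $k$, and at the ends of step (i) both $\nabla_R\mathcal L$ and $\mathcal L-f$ tend to zero.*

The required size of $\sigma_0$ may depend on the graph, on $R^0$ and on the other parameters. The last conclusion means that the stopping test of [5, Section 4.1] is eventually met at every tolerance.

**Corollary 3.2** *The conclusion of Theorem 3.1 applies in each of the following cases.*

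*(a) For arbitrarily large $n$, it applies with $r=\bar r$ to a graph with $k=9K^3$ and $\vartheta\ge n/(5K^2)$.*

*(b) Whenever $\sqrt m\le r\le m/K^3$, it applies to a graph with at most $m$ edges and $(\vartheta-k)/k\ge m^2/(8K^5r^3)$.*

**Proof.** For (a), let $q=2Kt$ with $t$ large. By (2), $6K^2t\le\bar r\le7K^2t$, which gives (6), and $n=(9K^3+2K)t$.

For (b), take $t=q=\lfloor m/(K^2r)\rfloor$ and $k=\lceil Kr/t\rceil$. Then (6) holds, there are at most $\frac32kt^2\le3m/K$ edges, and $q/k\ge t^2/(2Kr)\ge m^2/(8K^5r^3)$. ■

The proof of Theorem 3.1 compares the algorithm with two flows. Writing $g$ for the gradient of the restriction of $f$ to $\mathcal F$, these are
$$\text{(A)}\quad\dot R=-\nabla\tfrac12\|h(R)\|^2,\qquad\qquad\text{(B)}\quad\dot R=-g(R).$$
Flow (A) sends the hub rows to zero. Flow (B) then optimizes the cliques without releasing the hubs.

In Sections 3.2 and 3.3, $C$ and $b$ denote positive absolute constants that may change between occurrences, and $K$ is chosen last. Note that (6) implies $K^3\le k\le2r$ and $r\ge K^3$.

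To describe a point of $\mathcal F$, rescale it so that $\|R\|_F^2=kt$. Write its clique rows as $v_i=\rho_iu_i$ with $\|u_i\|=1$, and their sum as $c=\mu k\sqrt t\,z$ with $\|z\|=1$. The value of the original point is $k\mu^2$, so $\mu\le1$. Let $U_j$ have the orthonormal rows $u_i$ of clique $j$, let $U$ stack the $U_j$, and put
$$\xi^j=U_jz,\qquad\kappa=\|U\|/\sqrt k.$$

### 3.2 Reaching feasibility

**Proposition 3.3** *With the probability stated in Theorem 3.1, flow (A) converges from $R^0$ to a point of $\mathcal M$ at which*
$$|\rho_i-1|\le\delta,\qquad\|\xi^j\|\le\delta,\qquad\mu\ge\frac1{2\sqrt k},\qquad\kappa\le3k^{-1/3}\tag{7}$$
*for all $i$ and $j$, where $\delta=C/\sqrt K$.*

**Proof.** Let $A$ be the adjacency matrix and $\circ$ the entrywise product. Consider
$$\dot W=-(A\circ WW^T)W,\qquad W(0)=\sqrt n\,R^0.$$
Flow (A) is $R=\sqrt\beta\,W(\theta)$, where $\dot\theta=4\beta$, $\dot\beta=4\beta(1-\beta\|W(\theta)\|_F^2)$, $\theta(0)=0$ and $\beta(0)=1/n$. Thus, if $W$ has a nonzero limit, then $R$ converges to its normalization.

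Let $W_j$, $W_*$, $W_N$ and $W_H$ consist of the rows in clique $j$, in all cliques, in $N$, and at the hubs, respectively. Put $c=W_*^Te$.

For $p\le p'$, the singular values of a standard Gaussian $p\times p'$ matrix lie within $\sqrt p+u$ of $\sqrt{p'}$, except with probability $2\exp(-u^2/2)$ [7, Theorem II.13]. Taking $u=\sqrt r/K$, we may assume that initially:

- the singular values of each $W_j$, and the number $\|c\|/\sqrt{kt}$, are within $2/K$ of $1$;
- $\|W_H\|\le3$, $\|W_*\|\le2\sqrt K$, and $W_N^TW_N\succeq(K/4)I$;
- $\|W_jc\|\le C\|c\|/K$ for each $j$.

For the last item, write $c=W_j^Te+c_j$. Since $c_j$ is independent of $W_j$, the same estimate gives $\|W_jc_j\|\le3\|c_j\|/K$, while $\|W_j^Te\|\le2\sqrt t\le C\|c\|/K$. We have used the estimate $2k+4\le5r$ times, which accounts for the stated probability.

Let $O_j$ be the off-diagonal part of $W_jW_j^T$, and let $P$ be the diagonal projector that removes the marked row. Then
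$$\dot W_j=-O_jW_j-PW_jW_H^TW_H,\qquad\dot W_H=-W_HW_N^TW_N.$$
With $a=\max_j\|O_j\|+\|W_H\|^2$, we have $\|\dot W_j\|\le a\|W_j\|$ and $\|\dot W_*\|\le a\|W_*\|$. As long as $\int a\le1/100$, it follows that
$$\|W_jW_j^T-I\|\le1/4,\qquad W_N^TW_N\succeq(K/16)I.$$
The second inequality gives $\|W_H(\tau)\|\le3\exp(-K\tau/16)$. Taking the off-diagonal part at most doubles a spectral norm, so the first gives
$$\|\dot O_j+2O_j\|\le\|O_j\|+C\|W_H\|^2.$$
Hence $\frac{d}{d\tau}\|O_j\|\le-\|O_j\|+C\|W_H\|^2$, with $\|O_j(0)\|\le C/K$. These bounds are uniform in $j$ and yield $\int a\le C/K$. For large $K$, they therefore hold for all time.

It follows that $W$ converges, with $W_H\to0$ and $O_j\to0$, and that its normalized limit lies in $\mathcal M$. The total changes in $W_j$, $W_*$ and $c/\sqrt{kt}$ are at most $C/K$, $C/\sqrt K$ and $C/\sqrt K$, respectively. This proves (7), since $\kappa\le3\sqrt{K/k}\le3k^{-1/3}$. ■

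### 3.3 Motion along the feasible set

We first record the geometry near $\mathcal Z$. Rotating and scaling a clique moves its sum in any direction, so $R\mapsto(s_1,\dots,s_k)$ is a submersion from $\mathcal F$ to the unit sphere. By (3), $\mathcal Z$ is therefore a submanifold of minima of $f|_{\mathcal F}$ whose tangent space is the kernel of the Hessian.

In particular, the function $\psi=\sqrt{k-\lambda}$ is Lipschitz on $\mathcal F$, and near each point of $\mathcal Z$,
$$\psi\text{ and }\|g\|\text{ are bounded by constant multiples of each other.}\tag{8}$$

**Proposition 3.4** *From any point of $\mathcal F$ satisfying (7), flow (B) exists for all time and converges to a point of $\mathcal Z$.*

**Proof.** We use the scaling $\|R\|_F^2=kt$. After a constant change of time, (B) reads
$$kt\,\dot v_i=c-k\mu^2v_i-\sum_{l\ne i}\frac{c^T(v_i+v_l)}{\rho_i^2+\rho_l^2}\,v_l,$$
where $l$ ranges over the clique of $i$. The coefficients are determined by differentiating the constraints.

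Suppress the clique index, let $\Pi=U_j^TU_j$, and put $\omega_{il}=(\rho_i\xi_l-\rho_l\xi_i)/(\rho_i^2+\rho_l^2)$. Taking components gives
$$\dot\rho_i=\frac{\mu\xi_i}{\sqrt t}-\frac{\mu^2\rho_i}t,\qquad\dot u_i=\frac\mu{\sqrt t}\Big(\frac{z-\Pi z}{\rho_i}+\sum_l\omega_{il}u_l\Big).\tag{9}$$
The clique sum therefore satisfies $\dot s=\mu\sqrt t\,Bz-\mu^2s/t$, where
$$B=I-\Pi+\frac1t\Big(\Pi+\sum_{i<l}\frac{(\rho_iu_l-\rho_lu_i)(\rho_iu_l-\rho_lu_i)^T}{\rho_i^2+\rho_l^2}\Big).$$
Each summand is at most $u_iu_i^T+u_lu_l^T$, and the numerators add up to $\|s\|^2\Pi-ss^T$. Consequently, while all $\rho_i\in[1/2,2]$,
$$Bs=s/t,\qquad0\preceq I-B\preceq\Pi,\qquad B\succeq I/32\ \text{ on }s^\perp.\tag{10}$$
If $\bar B$ is the mean of the matrices $B_j$, summing over cliques gives
$$\dot\mu=\mu\,(z^T\bar Bz-\mu^2/t),\qquad\dot z=(I-zz^T)\bar Bz.\tag{11}$$

*Step 1: the clique sums become nearly parallel.* Fix a small absolute $\varepsilon>0$, to be determined in Step 2, and let $C_\varepsilon$ denote constants depending only on it. Put
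$$\Gamma(\tau)=\int_0^\tau\mu,\qquad x=\tanh\Gamma,\qquad\hat e=e/\sqrt t,\qquad\Xi=\max_j\|\xi^j-x\hat e\|.$$
Consider the maximal interval on which $x\le1-\varepsilon$, $\Xi\le\varepsilon/2$ and all $\rho_i\in[1/2,2]$. On this interval $\Gamma\le C_\varepsilon$, so (9) and $t\ge K$ give $|\rho_i-1|\le C_\varepsilon\delta$.

We also have $z^T\bar Bz\ge1-\max_j\|\xi^j\|^2\ge\varepsilon/2$, so $\dot\mu\ge\varepsilon\mu/4$ for large $K$. The interval thus has length at most $(4/\varepsilon)\log(2\sqrt k)$, and $\Gamma\le4\mu/\varepsilon$ on it. By (9), $\|\dot U_j\|_F\le C\mu$, whence $\kappa\le3k^{-1/3}+C\Gamma$. Combining these facts,
$$\int(\mu+\kappa)\le C_\varepsilon.\tag{12}$$

Next, $\sum_j(I-B_j)s_j=(1-1/t)c$ is parallel to $z$. We may therefore rewrite (11) as
$$\dot z=-(I-zz^T)\,\frac1k\sum_j(I-B_j)\big(\Pi_jz-xs_j/\sqrt t\big).$$
The $j$-th summand lies in the range of $U_j^T$ and has norm at most $\Xi+C_\varepsilon\delta$. Hence $\|\dot z\|\le\kappa(\Xi+C_\varepsilon\delta)$.

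Replacing each $\rho_i$ by $1$ in (9) gives
$$\|\dot U_jz-\mu F(\xi^j)\|\le C_\varepsilon\mu\delta,\qquad F(\xi)=\big(1-\tfrac12\|\xi\|^2\big)\hat e-\tfrac12(\hat e^T\xi)\,\xi.$$
Indeed, the error in coordinate $i$ is at most $C_\varepsilon\mu\delta\,(t^{-1/2}+|\xi_i|)$. The map $F$ has an absolute Lipschitz constant on the unit ball, and $\dot x\,\hat e=\mu F(x\hat e)$. Since $\dot\xi^j=\dot U_jz+U_j\dot z$, we conclude that
$$\dot\Xi\le C(\mu+\kappa)(\Xi+C_\varepsilon\delta).$$
By (12) and Gronwall's inequality, $\Xi\le C_\varepsilon\delta$. For large $K$, the interval must therefore end with $x=1-\varepsilon$.

Write $s_j=\sqrt t\,w_j\hat s_j$ with $\|\hat s_j\|=1$, and let $\phi_j$ be the angle between $\hat s_j$ and $z$. At the end of the interval,
$$|\rho_i-1|\le\varepsilon,\qquad|w_j-1|\le\varepsilon,\qquad\phi_j\le3\sqrt\varepsilon.$$

*Step 2: convergence.* Restart the clock, and consider the maximal interval on which all $\rho_i\in[1/2,2]$ and all $\phi_j\le\pi/3$. There $w_j\in[1/2,2]$ and $\mu=\frac1k\sum_jw_j\cos\phi_j\ge1/4$. By (10),
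$$\dot w_j=\frac{\mu\cos\phi_j-\mu^2w_j}t,\qquad\dot{\hat s}_j=\frac\mu{w_j}B_j(z-\cos\phi_j\,\hat s_j),\qquad z^T\dot{\hat s}_j\ge b\sin^2\phi_j.\tag{13}$$
Let $\Omega=\frac1k\sum_jw_j(1-\cos\phi_j)$. The motion of $z$ contributes nothing to $\dot\Omega$, because $\sum_jw_j\hat s_j$ is parallel to $z$. Thus $\dot\Omega\le(C/t-b)\Omega$, and $\Omega$ decays at an absolute exponential rate when $K$ is large.

Moreover, (10) and (11) give $\|\dot z\|\le\frac2k\sum_j\sin\phi_j\le C\sqrt\Omega$. Hence $\dot\phi_j\le-b\phi_j+C\sqrt\Omega$, and so
$$\phi_j(\tau)\le C\sqrt\varepsilon\exp(-b\tau).$$
For $i$ in clique $j$, equations (9) and (13) give
$$\frac d{d\tau}\log\frac{\rho_i}{w_j}=\frac{\mu\,u_i^T(z-\cos\phi_j\,\hat s_j)}{\sqrt t\,\rho_i}.$$
It follows that $|\rho_i/w_j-1|\le C\sqrt\varepsilon$. Subtracting the equations for $\dot w_j$ and $\dot w_{j'}$ similarly gives $|w_j-w_{j'}|\le C\sqrt\varepsilon$. The mean of the $w_j^2$ is $1$, so $|\rho_i-1|\le C\sqrt\varepsilon$.

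For small $\varepsilon$, the interval is therefore infinite, and the trajectory stays in a compact subset of $\mathcal F$. The equation for $w_j-w_{j'}$ now shows that $w_j\to1$. Thus $\mu\to1$ and $\psi\to0$. By (8), $\psi$ eventually decreases at a rate at least proportional to the speed of the trajectory. The trajectory thus has finite length and converges. ■

### 3.4 Why the hubs stay at zero

We must still exclude a loss of rank among the rows indexed by $N$. We use the following standard fact.

Suppose that a smooth function on a Riemannian manifold has a submanifold of local minima whose tangent space is everywhere the kernel of the Hessian. Then the points that converge to this submanifold under negative gradient flow form an open set, and the limit map is a $C^1$ submersion. Near the submanifold, differentiability follows from [9], and the map is a submersion because it fixes the submanifold. Composition with the flow extends both properties to the whole set. In particular, preimages of null sets are null.

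**Proposition 3.5** *For almost every $R^0$ in the event of Proposition 3.3, the trajectory of (B) from the limit of (A) stays in $\mathcal M$ and converges to a point of $\mathcal Z\cap\mathcal M$.*

**Proof.** We first show that $\mathcal Z\setminus\mathcal M$ is null in $\mathcal Z$. At a point of $\mathcal Z$, rotate the cliques independently about the axis $z$; this preserves $\mathcal Z$. The unmarked rows of each clique span a space meeting $z^\perp$ in dimension $t-2$. Since $k(t-2)\ge r-1$, some rotations make these intersections span $z^\perp$. No clique row is orthogonal to $z$, so the rotated point lies in $\mathcal M$.

The determinant of $\sum_{i\in N}v_iv_i^T$ is thus a nonzero analytic function on the connected group $SO(r-1)^k$. Hence arbitrarily small rotations reach $\mathcal M$. The set $\mathcal Z\setminus\mathcal M$ is semialgebraic and has empty interior in $\mathcal Z$, so it is null.

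Next, divide the cliques into two groups of at least $\lfloor k/2\rfloor$ each. Without the trace constraint, $\mathcal F$ is a product of two manifolds, one for each group. Since $\lfloor k/2\rfloor(t-1)\ge r$, the same argument with rotations in $SO(r)$ shows that failure to span has codimension at least one in each factor. Therefore $\mathcal F\setminus\mathcal M$ has codimension at least two, and the union of the trajectories meeting it is null.

Apply the fact above first to (B) and $\mathcal Z$. It shows that the unsuitable starting points for (B) form a null subset of $\mathcal F$. Then apply it to (A) and $\mathcal M$, as Proposition 2.1 permits. ■

### 3.5 How the algorithm follows the two flows

**Proof of Theorem 3.1.** Fix $R^0$ as in Proposition 3.5. Let $\hat x$ be the trajectory of (B), with initial point $x_1$, limit $x_2$ and length $\hat L$. Let $\mathcal K\subset\mathcal M$ be a compact neighborhood of its closure.

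Near $\mathcal K$, write $R=x+\nu$, where $x$ is the nearest point of $\mathcal M$. Put $J=h'(x)$ and $H=J^TJ$. By Proposition 2.1, $J$ has constant rank, $\|h(R)\|$ is comparable to $\|\nu\|$, and $H\succeq2bI$ on the normal space for some $b>0$.

From now on, constants may depend on all the fixed data, but not on $\sigma_0$. The constants $C$, and those implicit in $O(\cdot)$, may also depend on a number $\Lambda$ chosen below. The constants $b$ and $C_0$ may not.

*Step 1: arrival.* In the time variable $\sigma_0\tau$, the vector field of the first stage converges locally uniformly to that of (A). Given $\varepsilon>0$, the iterate thus comes within $\varepsilon$ of $x_1$ at a time that tends to zero as $\sigma_0\to\infty$. Near $x_1$,
$$\tfrac d{d\tau}\|\nu\|\le C_0-b\sigma_0\|\nu\|,\qquad\|\dot R\|\le C_0(1+\sigma_0\|\nu\|).$$
After a further time $O(\sigma_0^{-1}\log\sigma_0)$ and a displacement of at most $C_0\varepsilon+o(1)$, we have $\sigma_0\|\nu\|\le C_0$. Since $\varepsilon$ is arbitrary, we may restart the clock with $x=x_1+o(1)$, with $\sigma_0\|\nu\|\le C_0$, and with at least $T/2$ remaining in the first stage.

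We now work for as long as
$$x\in\mathcal K,\qquad\operatorname{length}(x)\le\hat L+1,\qquad\|y\|\le\Lambda,\qquad\sigma\|\nu\|\le\Lambda.\tag{14}$$
We will improve all four conditions, including across updates, and so prove that they never fail.

*Step 2: the infeasibility is integrable.* Define the normal vectors
$$p=J^Ty-(\nabla f(x)-g(x)),\qquad d=p-\sigma H\nu.$$
Taylor expansion under (14) gives $\dot R=-g(x)+d+O(\|\nu\|)$. The derivative of the nearest-point map differs from the tangent projector by $O(\|\nu\|)$, so
$$\dot x=-g(x)+O(\|\nu\|),\qquad\dot\nu=d+O(\|\nu\|).\tag{15}$$
It follows that $\dot d=-\sigma Hd+O(\|\dot x\|+\sigma\|\nu\|)$. Since $2b\sigma\|\nu\|\le\|p\|+\|d\|$, for large $\sigma_0$ we obtain
$$\tfrac d{d\tau}\|\nu\|\le\|p\|-b\sigma\|\nu\|,\qquad\tfrac d{d\tau}\|d\|\le C(\|\dot x\|+\|p\|)-b\sigma\|d\|.\tag{16}$$

Consider a completed stage. Let subscripts $-$ and $+$ denote the beginning and end of its step (i). Let $L$ be the length traveled by $x$, and let $P=\max\|p\|$. The second inequality of (16) and the bound $\|\dot p\|\le C\|\dot x\|$ give
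$$\|d_+\|\le C(\|\nu_-\|+L+P/\sigma),\qquad P\le\|d_+\|+C\sigma\|\nu_+\|+CL.$$
For large $\sigma_0$, we can absorb the term $P/\sigma$ and obtain $P\le C(\sigma\|\nu_+\|+\|\nu_-\|+L)$. With the first inequality of (16), this yields
$$\max\|\nu\|\le C(\|\nu_-\|+\|\nu_+\|+L/\sigma),\qquad\|d_+\|\le C(\|\nu_-\|+\|\nu_+\|+L).\tag{17}$$

Over stages ending in (ii), the residuals $\|h(R_+)\|$ decrease geometrically from a value at most $C/\sigma_0$. Over stages ending in (iii), the bounds $\|\nu_+\|\le\Lambda/\sigma$ decrease geometrically. An unfinished stage contributes at most $T\Lambda/\sigma_0$ to $\int\|\nu\|$. Thus (14) and (17) give
$$\sum_{\text{stages}}\|\nu_+\|+\int\|\nu\|\le C/\sigma_0.\tag{18}$$

*Step 3: the path stays close to $\hat x$.* By (15) and (18), $\dot x=-g(x)+u$ with $\int\|u\|\le C/\sigma_0$. On any fixed time interval, Gronwall's inequality shows that $x$ and its length converge to $\hat x$ and its length as $\sigma_0\to\infty$.

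In a small ball about $x_2$ contained in the interior of $\mathcal K$, property (8) gives
$$\dot\psi\le-\|g\|/C_0+C_0\|u\|.$$
The length traveled in that ball after a time $\tau_1$ is therefore at most $C_0(\psi(x(\tau_1))+\int\|u\|)$. Choose $\tau_1$ so that $\hat x(\tau_1)$ is sufficiently close to $x_2$, and then take $\sigma_0$ large. The path cannot leave the ball after $\tau_1$. It stays in the interior of $\mathcal K$ throughout and has length at most $\hat L+1/2$.

*Step 4: the multipliers stay bounded.* Under (14), inequality (16) gives $\|d_+\|\le C/\sigma_0$. An update of type (ii) produces
$$y_{\rm new}=y-\sigma J\nu_++O(\|\nu_+\|),\qquad J^Ty_{\rm new}=\nabla f(x)-g(x)+d_++O(\|\nu_+\|).$$
For large $\sigma_0$, the component of $y_{\rm new}$ in the range of $J$ therefore has norm at most $C_0$. The update changes the component in $\ker J^T$ by at most $C\|\nu_+\|$.

The projector onto $\ker J^T$ is smooth along $\mathcal M$. Let $a_i$ be the norm of the kernel component after the $i$-th such update, and let $L_i$ be the length traveled since the previous one. Then
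$$a_i\le a_{i-1}+C_0L_i(a_{i-1}+C_0)+C\|\nu_+\|.$$
Since $\sum_iL_i\le\hat L+1$, the discrete Gronwall inequality and (18) give $\|y\|\le C_0$ for large $\sigma_0$.

Hence $\|p\|\le C_0$, and (16) gives $\sigma\|\nu_+\|\le C_0$. An update multiplies this quantity by at most $\gamma$, so (16) also gives $\sigma\|\nu\|\le C_0$ throughout each stage. Choose $\Lambda$ larger than these constants $C_0$, and then choose $\sigma_0$. All of (14) now holds for all time.

*Step 5: the limit.* The path $x$ has finite length, and $\int\|g\|<\infty$. It converges to a point near $x_2$ at which $g=0$, and this point lies in $\mathcal Z\cap\mathcal M$ by (8). By (17) and (18), $\nu\to0$ and $d_+\to0$. Thus $R$ has the same limit, which is a local minimum of value $k$ by Proposition 2.1.

Finally, $\nabla_R\mathcal L=g-d+O(\|\nu\|)$ tends to zero at the ends of step (i). So does $\mathcal L-f$, because $y$ and $\sigma h$ are bounded and $h\to0$. ■

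## 4 Final Remarks

In this paper, we have separated two roles of the factorization rank for the Lovász theta SDP. A rank of about $\sqrt{2m}$ preserves the optimal value. Making every local minimum accurate to a fixed relative tolerance requires a rank of order $m^{2/3}$, and exactness can require a rank above $m/2$. All of the examples are unweighted and have an optimal solution of rank one.

Theorem 2.6 concerns $(N_r)$ itself and is independent of the solver. Theorem 3.1 is narrower. It gives no explicit bound on $\sigma_0$, and it does not cover exact inner minimization, the limited memory BFGS solver of [5], or the deterministic starting point used there. Whether the same failure occurs in those settings is a natural next question.

The failure can be detected. At a nonoptimal stationary point, no Lagrange multiplier gives a positive semidefinite dual slack matrix [5, Proposition 2.4]. Our examples show that small infeasibility and a small gradient cannot replace this test, even at rank $\bar r$.
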